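# A Short Proof of the Convergence Rate of Accelerated Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Krichene, Bayen and Bartlett that their accelerated mirror descent algorithm converges at a $\mathcal O(1/k^2)$ rate. The theorem is proved in full: for arbitrary norms, constraints and regularizers, with the original step sizes and constants. The proof consists of two chains of inequalities that start from the hypotheses. It uses no auxiliary lemma, no integration, no conjugation and no identity between Bregman divergences. We also prove that the associated ODE is well posed, using a single contraction.

## 1 Introduction

Let $\mathcal X$ be a closed convex subset of $E=\mathbb R^n$, which carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We wish to minimize over $\mathcal X$ a convex $C^1$ function $f$ such that $\|\nabla f(x)-\nabla f(y)\|_*\le L_f\|x-y\|$. We write $x^\star$ for a minimizer and $f^\star=f(x^\star)$.

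Krichene, Bayen and Bartlett [6] combined mirror descent [8] with the ODE model [13] of Nesterov's method [9]. They obtained a dynamics with rate $\mathcal O(1/t^2)$ and, as their main result, a discretization with rate $\mathcal O(1/k^2)$. The continuous-time rate takes a few lines to prove. The discrete-time rate takes three preparatory lemmas, a long energy estimate and a separate analysis of the first iteration. Shorter analyses are known for closely related algorithms, notably those of Nesterov [11], Tseng [14], and Allen-Zhu and Orecchia [1], but they rest on the same kinds of preparatory results.

We show that this preparation can be skipped. The step size condition leaves exactly enough room to use the Lipschitz bound as it stands, in place of the descent lemma. The remaining error is absorbed by evaluating the dual energy at one extra point, bounding that value once from below and once from above, and letting it cancel. The first iteration is a special case of the same computation.

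The energy function is that of [6]. The primal comparison point comes from [11] and is also used in [1, 6, 14]. The extra dual point is the device behind the textbook proof of cocoercivity [10, Theorem 2.1.5]. Our contribution is a more economical proof, not a new explanation of acceleration. Section 2.2 makes the comparison precise.

Section 2 fixes the setting and reviews the earlier arguments. Section 3 treats the ODE. Section 4, which does not depend on Section 3, proves the main result, Theorem 3. The theorems are numbered as in [6].

## 2 Mirror maps and earlier analyses of acceleration

### 2.1 The mirror map and the dual energy

As in [6], let $\psi^*:E^*\to\mathbb R$ be convex and differentiable, with $\nabla\psi^*$ taking values in $\mathcal X$. We assume that it is $L_{\psi^*}$-smooth, meaning that

$$D_{\psi^*}(z',z):=\psi^*(z')-\psi^*(z)-\langle z'-z,\nabla\psi^*(z)\rangle\le \frac{L_{\psi^*}}2\|z'-z\|_*^2\quad\text{for all }z,z'.$$

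Let $z_0,z^\star$ satisfy $\nabla\psi^*(z_0)=x_0$ and $\nabla\psi^*(z^\star)=x^\star$, where $x_0$ is the starting point. We abbreviate $L=L_{\psi^*}$ and $D(z)=D_{\psi^*}(z,z^\star)$. Then $D\ge0$ and $\nabla D=\nabla\psi^*-x^\star$. Since $D-\psi^*$ is affine, convexity and smoothness of $\psi^*$ read

$$\langle p,\nabla D(z)\rangle\;\le\; D(z+p)-D(z)\;\le\;\langle p,\nabla D(z)\rangle+\frac L2\|p\|_*^2\qquad(z,p\in E^*).\tag{1}$$

### 2.2 Earlier discrete-time arguments

Without constraints, a very short analysis is available. The gradient step decreases $f$ by a multiple of $\|\nabla f\|_*^2$, and this pays for the error of the mirror step; see [1, Section 3] and [15]. That argument cannot give Theorem 3, because at a constrained minimizer the gradient may be nonzero while no decrease is possible.

The analyses that allow constraints draw on three results:

1. the descent lemma, obtained by integrating $\nabla f$ along a segment;
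2. strong convexity of the conjugate $\psi$ of $\psi^*$, or its dual form, cocoercivity of $\nabla\psi^*$;
3. a three-point relation for the mirror step, or the corresponding growth bound for an estimate function.

In [6] these appear as Lemmas 4, 6 and 5, respectively. The primal analyses [1, 5, 11, 14] assume the second, so under the hypotheses above they must be preceded by the duality theorem between smoothness and strong convexity. Yuan and Zhang [16] use the dual energy for the scheme of [11] and quote that duality. Dobson, Sanz-Serna and Zygalakis [4] give a Lyapunov analysis of a variant without the regularized step.

If the three results are granted for free, the induction of Nesterov and Tseng is about as long as our whole proof. The saving is that we neither quote them nor prove them first. Counting from the hypotheses, we know of no proof as short.

## 3 Continuous-time accelerated mirror descent

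For $r>0$, the dynamics of [6] is

$$\dot X=\frac rt\big(\nabla\psi^*(Z)-X\big),\qquad \dot Z=-\frac tr\nabla f(X)\quad(t>0),\qquad (X,Z)(0)=(x_0,z_0).\tag{2}$$

### 3.1 Solution of the dynamics

The singularity at $t=0$ is handled in [6, 13] by smoothing, the Arzelà–Ascoli theorem and a separate uniqueness argument. It disappears in the integral form of the equation. This approach is standard for the Euclidean ODE [7, 17], and a weighted norm in the manner of Bielecki [3] makes it global.

In this subsection only, we use the fact that a convex $L$-smooth function has an $L$-Lipschitz gradient [2, Theorem 5.8].

**Theorem 1.** *System (2) has exactly one $C^1$ solution on $[0,\infty)$, and $X(t)\in\mathcal X$ for all $t$.*

*Proof.* The first equation says that $\frac d{dt}(t^rX)=rt^{r-1}\nabla\psi^*(Z)$. Hence every solution satisfies $Z=Z_X$ and $X=\mathcal AX$, where

$$Z_X(t)=z_0-\frac1r\int_0^t\tau\nabla f(X(\tau))\,d\tau,\qquad(\mathcal AX)(t)=\int_0^1\nabla\psi^*(Z_X(\theta t))\,r\theta^{r-1}d\theta .$$

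Since $r\theta^{r-1}d\theta$ is a probability measure, $\mathcal AX$ is continuous and takes values in $\mathcal X$.

Fix $T>0$ and put $c=L_fL/r$. Give $C([0,T],\mathcal X)$ the complete metric $d(X,Y)=\max_te^{-ct^2}\|X(t)-Y(t)\|$. For $\theta\in[0,1]$,

$$L\|Z_X(\theta t)-Z_Y(\theta t)\|_*\le d(X,Y)\int_0^tc\tau e^{c\tau^2}d\tau\le\tfrac12e^{ct^2}d(X,Y).$$

Thus $d(\mathcal AX,\mathcal AY)\le\frac12d(X,Y)$, and $\mathcal A$ has a unique fixed point. The fixed points for different $T$ agree, and differentiation shows that $(X,Z_X)$ solves (2).

Finally, $Z_X$ is $C^1$ and $Z_X(t)=z_0+\mathcal O(t^2)$ as $t\to0$. So both $\nabla\psi^*(Z_X(t))$ and $X(t)$ equal $x_0+\mathcal O(t^2)$. This gives $\dot X(0)=0$ and $\dot X(t)=\mathcal O(t)$, so $X$ is $C^1$ at $0$. $\square$

### 3.2 Convergence rate

For completeness, we recall the Lyapunov argument of [6].

**Theorem 2.** *If $r\ge2$, then $f(X(t))-f^\star\le r^2D_{\psi^*}(z_0,z^\star)/t^2$ for all $t>0$.*

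*Proof.* Put $V=\frac{t^2}r(f(X)-f^\star)+rD(Z)$ and $v=\nabla\psi^*(Z)$. By (2) and convexity,

$$\dot V=\frac{2t}r(f(X)-f^\star)+t\langle\nabla f(X),v-X\rangle-t\langle\nabla f(X),v-x^\star\rangle\le\Big(\frac2r-1\Big)t\,(f(X)-f^\star)\le0 .$$

Hence $\frac{t^2}r(f(X(t))-f^\star)\le V(t)\le V(0)=rD(z_0)$. $\square$

## 4 Discretization

### 4.1 The algorithm

Let $R$ be any function on $\mathcal X\times\mathcal X$ such that, for some $0<\ell_R\le L_R$,

$$\frac{\ell_R}2\|u-x\|^2\le R(u,x)\le\frac{L_R}2\|u-x\|^2.$$

Algorithm 1 of [6], with step size $s>0$, starts from $\tilde x^{(0)}=x_0$ and $z^{(0)}=z_0$. For $k\ge0$ it sets

$$\begin{aligned}
x^{(k+1)}&=\tfrac r{r+k}\nabla\psi^*(z^{(k)})+\tfrac k{r+k}\tilde x^{(k)},\\
z^{(k+1)}&=z^{(k)}-\tfrac{ks}r\nabla f(x^{(k+1)}),\\
\tilde x^{(k+1)}&\in\operatorname*{arg\,min}_{u\in\mathcal X}\ \gamma s\langle\nabla f(x^{(k+1)}),u\rangle+R(u,x^{(k+1)}).
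\end{aligned}\tag{3}$$

We have written the mirror step in its dual form, which does not require $\psi$ to be differentiable. Remark 1 covers the primal form. The energy is

$$\tilde E^{(k)}=\frac{k^2s}r\big(f(\tilde x^{(k)})-f^\star\big)+rD(z^{(k)}).$$

### 4.2 Convergence rate

**Theorem 3.** *Let $r\ge3$, $\gamma\ge L_RL_{\psi^*}$ and $s\le\frac{\ell_R}{2L_f\gamma}$. Then for every $k\ge1$,*

$$f(\tilde x^{(k)})-f^\star\le\frac r{sk^2}\tilde E^{(1)}\le\frac{r^2D_{\psi^*}(z_0,z^\star)}{sk^2}+\frac{f(x_0)-f^\star}{k^2}.$$

*Proof.* Fix $k\ge0$, and put $a=k/r$ and $F=s(f-f^\star)$. Write $x=x^{(k+1)}$. Let $y,z,v$ denote $\tilde x^{(k)},z^{(k)},\nabla\psi^*(z^{(k)})$, and let $y^+,z^+,v^+$ denote the same quantities at step $k+1$. Let $h=F(x)+\langle\nabla F(x),\cdot-x\rangle$ be the tangent to $F$ at $x$, so that $h\le F$ on $\mathcal X$. Then (3) says that

$$x=\frac{ay+v}{a+1},\qquad z^+=z-a\nabla F(x),\qquad y^+\text{ minimizes }h+\tfrac1\gamma R(\cdot,x)\text{ on }\mathcal X.$$

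We compare $y^+$ with the point $u=\frac{ay+v^+}{a+1}\in\mathcal X$:

$$\begin{aligned}
F(y^+)&\le h(y^+)+\langle\nabla F(y^+)-\nabla F(x),\,y^+-x\rangle&&\text{by convexity}\\
&\le h(y^+)+\tfrac1\gamma R(y^+,x)&&\text{since }sL_f\le\tfrac{\ell_R}{2\gamma}\\
&\le h(u)+\tfrac1{2L}\|u-x\|^2&&\text{by minimality and }\tfrac{L_R}\gamma\le\tfrac1L .
\end{aligned}\tag{4}$$

Choose $p\in E^*$ with $\|p\|_*=\|v^+-v\|/L$ and $\langle p,v^+-v\rangle=\|p\|_*\|v^+-v\|$. Multiply (4) by $a(a+1)$, and use $u-x=\frac{v^+-v}{a+1}$ and $h(y)\le F(y)$:

$$\begin{aligned}
a(a+1)F(y^+)-a^2F(y)&\le a\,h(v^+)+\tfrac1{2L}\|v^+-v\|^2\\
&\le\langle z-z^+,v^+-x^\star\rangle+\langle p,v^+-v\rangle-\tfrac L2\|p\|_*^2&&\text{since }h(x^\star)\le0\\
&=\langle z+p-z^+,\nabla D(z^+)\rangle-\Big[\langle p,\nabla D(z)\rangle+\tfrac L2\|p\|_*^2\Big]\\
&\le\big[D(z+p)-D(z^+)\big]-\big[D(z+p)-D(z)\big]&&\text{by (1)}\\
&=D(z)-D(z^+).
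\end{aligned}\tag{5}$$

Now $\tilde E^{(k)}=r\,[a^2F(y)+D(z)]$. For $k\ge1$ we have $a(a+1)=k(k+r)/r^2\ge(k+1)^2/r^2$, so (5) gives $\tilde E^{(k+1)}\le\tilde E^{(k)}$. Since $D\ge0$, the first inequality of the theorem follows.

For $k=0$ we have $z^+=z_0$ and $u=x=x_0$, so (4) reads $F(\tilde x^{(1)})\le F(x_0)$. This gives the second inequality. $\square$

The last two sentences replace Section 5 of the supplement to [6], and repair a slip there. The final step of that computation drops the term $\frac{L_f}2\|x_0-x^\star\|^2-\frac{L_f}{\ell_R}R(\tilde x^{(1)},x_0)$, which is positive when $x_0\ne x^\star$ and $s$ is small.

### 4.3 Variants

**Remark 1 (primal form of the mirror step).** For differentiable $\psi$, the mirror step is also written in [6] as

$$v^+=\operatorname*{arg\,min}_{w\in\mathcal X}\ a\langle\nabla F(x),w\rangle+D_\psi(w,v).$$

There $\nabla\psi=(\nabla\psi^*)^{-1}$, so this is the same iteration as (3).

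The theorem also holds, with $z_0=\nabla\psi(x_0)$, if $\nabla\psi$ is only the gradient of a differentiable extension of $\psi$, as in projected gradient steps. In that case $z^+$ is replaced after each step by $\hat z=\nabla\psi(v^+)$, which has the same mirror image $v^+$. By (1) and the optimality of $v^+$,

$$D(z^+)-D(\hat z)\ge\langle z^+-\hat z,\,v^+-x^\star\rangle\ge0 .$$

So the replacement can only lower the energy.

**Remark 2 (the range $r\ge2$).** Inequalities (4) and (5) hold for every $r>0$. For $r\ge2$ and $k\ge1$, (5) gives $\tilde E^{(k+1)}\le\frac{(k+1)^2}{k(k+2)}\tilde E^{(k)}$. The product telescopes to $\tilde E^{(k)}\le\frac{2k}{k+1}\tilde E^{(1)}$, whence

$$f(\tilde x^{(k)})-f^\star\le\frac{2r}{s\,k(k+1)}\tilde E^{(1)}.$$

The algorithm therefore has the accelerated rate for every $r$ allowed in Theorem 2.

**Remark 3 (minimizers outside the range of the mirror map).** We used only (1), $D\ge0$ and $\nabla D=\nabla\psi^*-x^\star$. Whenever $\psi(x^\star)<\infty$, these also hold for

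$$D(z)=\psi^*(z)+\psi(x^\star)-\langle z,x^\star\rangle.$$

So $z^\star$ need not exist, provided $D_{\psi^*}(z_0,z^\star)$ is replaced by this $D(z_0)$. Boundary minimizers were treated earlier in [4], and this form of the energy is used in [12].

### 4.4 Example: the simplex

Let $\mathcal X$ be the probability simplex with the $\ell_1$ norm, and let $\psi^*(z)=\ln\sum_ie^{z_i}$. Its second derivative in a direction $p$ is a variance of the entries of $p$. This is at most $\|p\|_\infty^2$, so we may take $L=1$.

Start at $z_0=0$. The function in Remark 3 satisfies $D(0)=\ln n+\sum_ix_i^\star\ln x_i^\star\le\ln n$. For any admissible $R$, and parameters as in Theorem 3, we obtain

$$f(\tilde x^{(k)})-f^\star\le\frac{r^2\ln n}{sk^2}+\frac{f(x_0)-f^\star}{k^2},$$

even if $x^\star$ has zero coordinates.

## 5 Conclusion

The rate of accelerated mirror descent follows from two comparisons. The regularized step is compared with the feasible point $u$, and the dual energies before and after the step are compared with their common neighbor $D(z+p)$. The resulting quadratic errors cancel when $\gamma\ge L_RL_{\psi^*}$. What remains is the inequality $k(k+r)\ge(k+1)^2$, the discrete counterpart of the condition $r\ge2$ for the ODE.
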